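\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sech}{sech}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{The Volume of the Gap Between Chernoff and Finite-Sample Optimality in Robust Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair of distributions can maximize every Chernoff affinity over an uncertainty class without being least favorable. This paper determines how often this happens, and how much of the failure is repaired by further observations. A smooth testing problem with bounded log-likelihood ratio is quantized into $k$ equiprobable cells, and a class of alternatives is measured by its share of the probability simplex. The largest convex class on which the nominal pair is uniformly Chernoff optimal has a share bounded away from zero. The largest share on which the pair is least favorable is $1/k$ for one observation, $k^{-1/2+o(1)}$ for two, and $k^{-2\theta_n+o(1)}$ for $n$, where $\theta_n$ is the persistence exponent of $(n-1)$-fold integrated Brownian motion. With unrestricted sample size the share is $k^{-3/8+o(1)}$. Thus a typical uniform Chernoff maximizer is not least favorable at any sample size, and a typical least favorable pair fails the classical single-sample criterion. A necessary and sufficient condition for eventual least favorability is also given for generic polytope classes.
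\end{abstract}

\begin{IEEEkeywords}
Chernoff functional, least favorable distributions, minimax robustness, stochastic dominance, persistence exponent.
\end{IEEEkeywords}

\section{Introduction}

A robust test of a distribution $g_0$ against a class $\G_1$ is usually built from a least favorable member $\hat g\in\G_1$, that is, one at which every likelihood ratio test of $(g_0,\hat g)$ has its largest miss probability. The classical theory verifies this property for one observation and then extends it to all sample sizes \cite{huber,hs,fzp}. It implies that $\hat g$ maximizes the Chernoff functionals and minimizes the $f$-divergences,
\[
D_u(g_0,g)=\sum_i g_i^{u}g_{0,i}^{1-u}\quad(0<u<1),\qquad
D_f(g_0,g)=\sum_i g_{0,i}\,f(g_i/g_{0,i}).
\]
Chernoff optimization therefore supplies a candidate for $\hat g$ \cite{gul-amr}.

G\"ul \cite{gul} showed by a three-point example that the candidate can fail, even when it is the same for all $u\in(0,1)$. Vera-Sig\"uenza and Esposito \cite{vse} subsequently gave additional conditions under which such a candidate is least favorable at every sample size. These results do not say whether the failure is exceptional. Moreover, the failure in \cite{gul} is established for one observation, whereas a test is used with many. The question addressed here is the following.

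\begin{quote}
\emph{How large is the set of alternatives against which a given pair is least favorable at sample size $n$, compared with the set against which it is uniformly Chernoff optimal?}
\end{quote}

The question is answered for equiprobable $k$-level quantizations of smooth problems with bounded log-likelihood ratio. The largest share of the simplex occupied by a convex class is as follows (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{ll}
\hline
Property of the nominal pair & Largest share\\
\hline
least favorable for one observation & $1/k$\\
least favorable for two observations & $k^{-1/2+o(1)}$\\
least favorable for $n$ observations & $k^{-2\theta_n+o(1)}$\\
least favorable for some sample size & $k^{-3/8+o(1)}$\\
uniformly Chernoff optimal & $\kappa+o(1)$, with $\kappa>0$\\
\hline
\end{tabular}
\end{center}
The exponents do not depend on the underlying problem. The reason is that a typical alternative differs from $\hat g$, in distribution function, by a small Brownian bridge. Near each end of the likelihood ratio range, every additional observation integrates this bridge once more, and least favorability requires the result to stay positive. The Chernoff orders in $(0,1)$ do not resolve the two ends.

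Two further results describe the dependence on $n$ for a fixed alphabet. On a generic polytope class, least favorability at some sample size is equivalent to a strict Chernoff condition at all \emph{real} orders. On three points the sample size is irrelevant, while on four points least favorability can begin arbitrarily late.

Two lines of earlier work are close. For two fixed distributions, stochastic dominance of large convolution powers is characterized by moment generating functions \cite{an,mpst}. The criterion for polytopes adds uniformity over a class that accumulates at $\hat g$. Comparability of random probability vectors under majorization was linked to persistence of integrated random walks in \cite{cffg}, and a polynomial upper bound was proved in \cite{jkm}. For the order that corresponds to $n=1$, an exact formula for two random vectors appears in \cite{ccgo}, and the entry $1/k$ above is an instance of the classical cycle lemma. The remaining entries appear to be new. The values of the Gaussian persistence exponents are taken from the literature. The combination of strong approximation with positive association follows Aurzada and Dereich \cite{ad}.

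\section{Preliminaries}

Let $\Delta_k$ be the simplex of probability vectors on $\{1,\dots,k\}$, and let $\vol$ be Lebesgue measure on $\Delta_k$, normalized to have mass one. Fix strictly positive $g_0,\hat g\in\Delta_k$ whose log-likelihood ratios $\ell_i=\log(\hat g_i/g_{0,i})$ satisfy $\ell_1<\dots<\ell_k$. As in the example of \cite{gul}, the null class is $\{g_0\}$ and $\hat g\in\G_1\subseteq\Delta_k$. In convolutions, $g\in\Delta_k$ is identified with $\sum_ig_i\delta_{\ell_i}$. Thus $g^{*n}$ is the law of the nominal log-likelihood ratio of $n$ independent observations from $g$.

\subsection{Least favorability at a given sample size}

\begin{definition}
The pair $(g_0,\hat g)$ is \emph{least favorable at sample size $n$} ($n$-LF) if
\[
g^{*n}(-\infty,x]\le\hat g^{*n}(-\infty,x]\qquad\text{for all }x\in\RR,\ g\in\G_1 .
\]
It is \emph{convex-order optimal at sample size $n$} if $\hat g$ minimizes $D_f(g_0^{\otimes n},g^{\otimes n})$ over $\G_1$ for every convex $f$. It is \emph{uniformly Chernoff optimal} if $\hat g$ maximizes $D_u(g_0,g)$ over $\G_1$ for every $u\in(0,1)$.
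\end{definition}

The likelihood ratio tests of an $n$-LF pair are exactly minimax for $n$ observations, at every level and for every prior. Put
\[
F_g(x)=\sum_{i:\,\ell_i\le x}(\hat g_i-g_i),\qquad
\Phi_g(s)=\int e^{sx}F_g(x)\,dx .
\]
The step function $F_g$ vanishes outside $[\ell_1,\ell_k)$. Telescoping gives
\begin{equation}\label{eq:tele}
H_{n,g}(x):=\hat g^{*n}(-\infty,x]-g^{*n}(-\infty,x]
=\sum_{j=0}^{n-1}F_g*g^{*j}*\hat g^{*(n-1-j)}(x).
\end{equation}
Define the following subsets of $\Delta_k$:
\begin{align*}
\mathcal R_n&=\{g:H_{n,g}\ge0\}, &
\mathcal T_n&=\{g:F_g*\hat g^{*(n-1)}\ge0\},\\
\mathcal M&=\{g:\Phi_g\ge0\text{ on }\RR\}, &
\mathcal K&=\{g:\Phi_g\ge0\text{ on }[-1,0]\}.
\end{align*}
The pair is $n$-LF exactly when $\G_1\subseteq\mathcal R_n$. Also $\mathcal T_1=\mathcal R_1\subseteq\mathcal R_n$.

\begin{lemma}\label{lem:sets}
\begin{enumerate}
\item[\rm(a)] For convex $\G_1$, uniform Chernoff optimality is equivalent to $\G_1\subseteq\mathcal K$.
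\item[\rm(b)] An $n$-LF pair is convex-order optimal at sample size $n$. For convex $\G_1$, the latter property implies $\G_1\subseteq\mathcal T_n$.
\item[\rm(c)] If $g\in\mathcal R_n\cup\mathcal T_n$ and $g\ne\hat g$, then $\Phi_g>0$ on $\RR$. In particular $\mathcal R_n\cup\mathcal T_n\subseteq\mathcal M\subseteq\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $D_u(g_0,\cdot)$ is concave, and its derivative at $\hat g$ toward $g$ is
\begin{equation}\label{eq:der}
u\sum_i(g_i-\hat g_i)e^{(u-1)\ell_i}=u(u-1)\Phi_g(u-1).
\end{equation}

(b) At every level, the most powerful test against $\hat g^{\otimes n}$ has at least the same power against $g^{\otimes n}$. Blackwell's theorem for dichotomies \cite{blackwell} then orders all $f$-divergences. For smooth convex $f$, the derivative of $D_f(g_0^{\otimes n},(\cdot)^{\otimes n})$ at $\hat g$ toward $g$ equals
\[
n\int e^xf''(e^x)\,F_g*\hat g^{*(n-1)}(x)\,dx .
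\]
If this is nonnegative for all such $f$, then $g\in\mathcal T_n$.

(c) The Laplace transforms of $H_{n,g}$ and of $F_g*\hat g^{*(n-1)}$ equal $\Phi_g$ times a strictly positive function. For $g\neq\hat g$ neither transform vanishes identically. A nonnegative function whose transform is not identically zero has a strictly positive transform.
\end{proof}

By \eqref{eq:der}, $\mathcal M$ extends the first-order Chernoff condition from $u\in(0,1)$ to all real orders.

\subsection{Regular quantizations}

\begin{definition}
A sequence of pairs $(g_0,\hat g)$ indexed by $k$ is \emph{regular} if $\hat g_i=1/k$ for all $i$ and $\max_i|\ell_i-\lambda(i/k)|=O(1/k)$ for some $\lambda\in C^1[0,1]$ with $\lambda'>0$.
\end{definition}

Consider any testing problem whose log-likelihood ratio is supported, under the alternative, on a compact interval on which it has a continuous and strictly positive density. Quantizing the log-likelihood ratio into $k$ cells of equal probability under the alternative gives a regular sequence, with $\lambda$ the quantile function. This choice of cells places $\hat g$ at the barycenter of $\Delta_k$.

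\subsection{Persistence exponents}

A \emph{standard process} is a centered Gaussian process with continuous paths, unit variance and nonnegative correlations. By Slepian's inequality \cite{slepian}, increasing the correlations of such a process increases the probability that it stays above a given level. In particular, the probability of staying above a level on a finite union of intervals is at least the product of the individual probabilities.

For a standard process $X$ and a compact interval $I$, the function
\begin{equation}\label{eq:logc}
a\longmapsto\PP(X\ge a\text{ on }I)\quad\text{is positive, log-concave and continuous.}
\end{equation}
Positivity holds on short intervals by path continuity, and hence on $I$ by Slepian's inequality. Log-concavity is inherited from Gaussian measure, and together with positivity it implies continuity.

Let $W$ be Brownian motion. Define the stationary standard processes
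\[
Y_n(t)=\sqrt{2n-1}\,e^{-(n-1/2)t}\int_0^{e^t}(e^t-y)^{n-1}dW(y),\qquad
Y_\infty(t)=\sqrt{2e^t}\int_0^\infty e^{-ye^t}dW(y).
\]
Thus $Y_n$ is normalized $(n-1)$-fold integrated Brownian motion in logarithmic time. The process $Y_\infty$ has correlation $\sech(\tau/2)$ and governs the real zeros of random polynomials \cite{dpsz}. By supermultiplicativity, the limits
\[
\theta_n=-\lim_{T\to\infty}T^{-1}\log\PP(Y_n\ge0\text{ on }[0,T]),\qquad 1\le n\le\infty,
\]
exist, and $\PP(Y_n\ge0\text{ on }[0,T])\le e^{-\theta_nT}$ for every $T$.

\begin{theorem}[known]\label{thm:known}
One has $\theta_1=1/2$ and $\theta_2=1/4$ {\rm\cite{goldman,sinai}}. The sequence $\theta_n$ is nonincreasing {\rm\cite{ad}} and converges to $\theta_\infty$ {\rm\cite{ak}}. Finally, $\theta_\infty=3/16$ {\rm\cite{ps,ftz}}.
\end{theorem}

\section{The large-sample criterion}

In this section the alphabet is fixed and $\hat g$ need not be uniform.

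\subsection{Eventual positivity}

For equally spaced $\ell_i$, the next lemma is a statement on eventual positivity of polynomials, of the kind studied in \cite{handelman}. The interior case of its proof is a ratio limit argument in the manner of \cite{stone}.

\begin{lemma}\label{lem:event}
Let $h\in\Delta_k$ be strictly positive. Suppose that $F=F_g$ satisfies $F(\ell_1)>0$, $F(\ell_{k-1})>0$ and $\Phi_g>0$ on $\RR$. Then, for all large $m$, the function $F*h^{*m}$ is strictly positive on $J_m=[(m+1)\ell_1,(m+1)\ell_k)$.
\end{lemma}

\begin{proof}
Let $(N_1,\dots,N_k)$ be multinomial with parameters $m$ and $h$, and let $S_m=\sum_iN_i\ell_i$. Suppose that $\EE F(x_m-S_m)\le0$ along a subsequence, with $x_m\in J_m$ and $x_m/m\to y\in[\ell_1,\ell_k]$. If the differences $\ell_i-\ell_j$ generate a lattice $a\mathbb Z$, we may take $x_m\in(m+1)\ell_1+a\mathbb Z$, because $F*h^{*m}$ is constant on the corresponding half-open cells. Moving one count from $i$ to $j$ is an injective operation on count vectors with $N_i\ge1$. It adds $\ell_i-\ell_j$ to $x_m-S_m$ and multiplies the probability by
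\begin{equation}\label{eq:move}
\frac{N_ih_j}{(N_j+1)h_i}.
\end{equation}

\emph{Endpoints.} Let $y=\ell_1$. On the event $\{x_m-S_m\ge\ell_2\}$ one has $N_1=m-o(m)$ uniformly. A move from $1$ to $2$ maps this event into $\{x_m-S_m\ge\ell_1\}$, and the factor \eqref{eq:move} tends to infinity uniformly. Hence
\[
\EE F(x_m-S_m)=(F(\ell_1)+o(1))\,\PP(x_m-S_m\ge\ell_1).
\]
This is positive because $x_m\in J_m$, a contradiction. If $y=\ell_k$, the same argument applies to the move from $k$ to $k-1$, which maps $\{x_m-S_m<\ell_{k-1}\}$ into $\{x_m-S_m<\ell_k\}$.

\emph{Interior.} Choose $s$ so that the tilted law $\tilde h_i\propto h_ie^{s\ell_i}$ has mean $y$, and let $\mu_m$ be the law of $x_m-S_m$ under $\tilde h$. Then $\EE F(x_m-S_m)$ is a positive multiple of $\int F(z)e^{sz}\mu_m(dz)$. Put $a_m=\mu_m[\ell_1,\ell_k)$. Starting from a count vector within $O(1)$ of $m\tilde h$, one can bring $x_m-S_m$ into $[\ell_1,\ell_k)$ by $o(m)$ moves between $1$ and $k$. Stirling's formula therefore gives $a_m=e^{-o(m)}$.

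For each $\eta>0$, the count vectors at distance more than $\eta m$ from $m\tilde h$ have exponentially small probability. On the others, the factor \eqref{eq:move} for $\tilde h$ is $1+O(\eta)+o(1)$. Thus, uniformly over Borel sets $A$,
\[
\mu_m(A)\le(1+o(1))\,\mu_m(A+\ell_i-\ell_j)+o(a_m).
\]
Translations by $\pm(\ell_k-\ell_1)$ show that $\mu_m/a_m$ is bounded on compact sets. A further subsequence converges vaguely to a measure $\mu$ that is invariant under all translations $\ell_i-\ell_j$ and satisfies $\mu[\ell_1,\ell_k]\ge1$. So $\mu$ is a positive multiple of Lebesgue measure or, in the lattice case, of counting measure on $\ell_1+a\mathbb Z$, which then also carries every $\mu_m$. In both cases $a_m^{-1}\int F(z)e^{sz}\mu_m(dz)$ converges to a positive multiple of $\Phi_g(s)$. This is again a contradiction.
\end{proof}

\subsection{Polytope classes}

\begin{theorem}\label{thm:poly}
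Let $\G_1=\conv\{\hat g,g^{(1)},\dots,g^{(r)}\}$, where each $g^{(j)}$ is strictly positive and differs from $\hat g$ in both its first and its last coordinate. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] the pair is $n$-LF for some $n$;
\item[\rm(ii)] the pair is $n$-LF for all large $n$;
\item[\rm(iii)] $\Phi_{g^{(j)}}>0$ on $\RR$ for $j=1,\dots,r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Lemma~\ref{lem:sets}(c). Assume (iii). The first and last steps of $F_{g^{(j)}}$ are nonzero, and letting $s\to\mp\infty$ shows that they are positive. For each $h\in\G_1$, Lemma~\ref{lem:event} gives an $m$ such that $F_{g^{(j)}}*h^{*m}>0$ on $J_m$ for all $j$. These are finitely many strict polynomial inequalities in $h$, so they hold near $h$ as well. The functions vanish outside $J_m$, and nonnegativity survives further convolution. By compactness there is an $m_0$ with $F_g*h^{*m_0}\ge0$ for all $g,h\in\G_1$. For $n\ge2m_0$, each term of \eqref{eq:tele} contains the factor $g^{*m_0}$ or $\hat g^{*m_0}$, and is therefore nonnegative.
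\end{proof}

\begin{remark}
If the null is also uncertain, least favorability imposes separate inequalities on the two classes. The theorem then applies to each class, with the roles of the hypotheses exchanged.
\end{remark}

\section{Persistence of the smoothed bridge}

\subsection{Asymptotically stationary processes}

The block comparison in the next proof is adapted from Dembo and Mukherjee \cite{dm}.

\begin{lemma}\label{lem:pers}
Let $2\le n\le\infty$, and let $X$ be a standard process on $\RR$ with $\EE X(t)X(t')\le C_0e^{-|t-t'|/2}$. Suppose that, for every $M$, the process $X(t+\cdot)$ converges in law to $Y_n$ in $C[0,M]$ as $|t|\to\infty$. If $\eta_T\to0$, then
\[
\PP(X\ge\eta_T\text{ on }[-T,T])=e^{-2\theta_nT+o(T)} .
\]
\end{lemma}

\begin{proof}
Let $q_M(a)=\PP(Y_n\ge a\text{ on }[0,M])$. By \eqref{eq:logc}, $\PP(X\ge a\text{ on }[t,t+M])$ is positive and tends to $q_M(a)$ as $|t|\to\infty$. Cover $[-T,T]$ by consecutive intervals of length $M$. For each $a>0$, Slepian's inequality gives the lower bound $q_M(a)^{2T/M}e^{o(T)}$. Letting $a\downarrow0$ and then $M\to\infty$ proves one half of the claim.

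For the other half, fix $\eta>0$ and a large integer $M$. Place intervals $I_1,\dots,I_J$ of length $M$ in $[-T,T]$, from left to right, with gaps of at least $\sqrt M$. Put $Q_j(a)=\PP(X\ge a\text{ on }I_j)$. After boundedly many intervals near the origin are omitted,
\[
J=\frac{2T}{M+\sqrt M}-O(1),\qquad Q_j(0)\le2e^{-\theta_nM},\qquad Q_j(1)\ge e^{-K},
\]
where $K=C_1M$ and $C_1$ does not depend on $M$. The last bound uses $q_M(1)\ge q_1(1)^M$. Log-concavity now gives $Q_j(-a)\le Q_j(0)e^{Ka}$ for $a\ge0$.

Let $\gamma=2C_0e^{-\sqrt M/2}\le1/2$. Let $X_1,\dots,X_J$ be independent copies of $X$, and let $\xi$ be an independent centered Gaussian vector with covariances $2^{-|i-j|}$. The process that equals $\sqrt{1-\gamma}\,X_j+\sqrt\gamma\,\xi_j$ on $I_j$ has unit variance. Its correlations dominate those of $X$, both within and between the intervals. Hence
\begin{align*}
\PP(X\ge-\eta\text{ on }[-T,T])
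&\le\EE\prod_jQ_j\bigl(-\sqrt2\,(\eta+\sqrt\gamma\,|\xi_j|)\bigr)\\
&\le(2e^{-\theta_nM})^J\exp\{J(2K\eta+2K\sqrt\gamma+3K^2\gamma)\}.
\end{align*}
The second step uses Gaussian concentration: $\sum_j|\xi_j|$ has mean at most $J$, and it is a $\sqrt{3J}$-Lipschitz function of a standard normal vector, because the covariance matrix of $\xi$ has norm at most $3$. Take logarithms, divide by $T$, and let $T\to\infty$, $\eta\to0$ and $M\to\infty$, in that order.
\end{proof}

\subsection{The two limiting processes}

From here to the end of Section~\ref{sec:vol}, a regular sequence is fixed. An increasing affine change of the numbers $\ell_i$ leaves $\mathcal R_n$, $\mathcal T_n$ and $\mathcal M$ unchanged. We therefore normalize
\[
\ell_1=\lambda(0)=0,\qquad\ell_k=\lambda(1)=1 .
\]
The interval $[-1,0]$ in the definition of $\mathcal K$ then becomes $[-w_k,0]$, where $w_k$ is the original value of $\ell_k-\ell_1$ and $w_k\to w>0$. Constants $c,C$ may depend on the sequence and on $n$, but not on $k$.

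Let $\nu$ be the law of $\lambda(U)$, with $U$ uniform on $[0,1]$. Its density $p$ is continuous and positive on $[0,1]$. Let $B$ be a Brownian bridge, and set $b=B\circ\lambda^{-1}$ on $[0,1]$ and $b=0$ elsewhere. For fixed $n\ge2$ define
\[
Z_n=b*\nu^{*(n-1)},\qquad
Z_\infty(s)=\frac{\int_0^1e^{sy}b(y)\,dy}{\int_0^1e^{sy}\,dy},\qquad
d(x)=\min(x,n-x).
\]

\begin{lemma}\label{lem:two}
If $\delta\downarrow0$ and $\eta=\eta(\delta)\to0$, then
\begin{align*}
\PP\bigl(Z_n(x)\ge\eta\,d(x)^{n-1/2}\text{ whenever }d(x)\ge\delta\bigr)&=\delta^{2\theta_n+o(1)},\\
\PP\bigl(Z_\infty(s)\ge\eta\,(1+|s|)^{-1/2}\text{ whenever }|s|\le1/\delta\bigr)&=\delta^{3/8+o(1)}.
\end{align*}
\end{lemma}

\begin{proof}
The covariance of $b$ is positive on $(0,1)^2$ and satisfies
\begin{equation}\label{eq:cov}
\EE\,b(y)b(y')\le Cy(1-y')\qquad\text{for all }y,y'\in[0,1].
\end{equation}
The standard deviations $\sigma_n$ of $Z_n$ and $\sigma_\infty$ of $Z_\infty$ are thus positive and continuous on $(0,n)$ and on $\RR$, respectively.

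As $r\downarrow0$, the process $r^{-1/2}b(r\,\cdot)$ converges in law to $\sqrt{p(0)}\,W$, locally uniformly. The density $p_{n-1}$ of $\nu^{*(n-1)}$ satisfies $p_{n-1}(y)\sim cy^{n-2}$ as $y\downarrow0$. Consequently, in law and locally uniformly in $a>0$,
\begin{align*}
r^{1/2-n}Z_n(ra)&\longrightarrow c\int_0^a(a-y)^{n-2}W(y)\,dy,\\
r^{-1/2}Z_\infty(-a/r)&\longrightarrow c\,a\int_0^\infty e^{-ay}W(y)\,dy .
\end{align*}
The tail of the second integral is controlled by $\EE|r^{-1/2}b(ry)|\le C\sqrt y$. The same limits, with other constants, hold for $Z_n(n-ra)$ and $Z_\infty(a/r)$. The processes are Gaussian, so the variances converge too, and
\[
\sigma_n(x)\asymp d(x)^{n-1/2},\qquad\sigma_\infty(s)\asymp(1+|s|)^{-1/2}.
\]

Let $X(t)$ be either $Z_n(x)/\sigma_n(x)$ with $x=ne^t/(1+e^t)$, or $Z_\infty(s)/\sigma_\infty(s)$ with $s=\sinh t$. Integration by parts in the limits above shows that $X(t+\cdot)$ converges to $Y_n$, respectively $Y_\infty$, as $|t|\to\infty$. Here we use that time reversal preserves the law of a stationary Gaussian process.

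In both cases $X(t)$ is the normalization of $\int b\,d\pi_t$, where $\pi_t$ is the probability measure on $[0,1]$ with density proportional to $p_{n-1}(x-y)$ or to $e^{sy}$. Since $\int_0^1p_{n-1}(x-y)\,dy\asymp d(x)^{n-1}$, the standard deviation of $\int b\,d\pi_t$ is of order $e^{-|t|/2}$ in both cases. Moreover,
\[
\int y\,d\pi_t\le C\min(1,e^t),\qquad\int(1-y)\,d\pi_t\le C\min(1,e^{-t}).
\]
By \eqref{eq:cov}, $\EE X(t)X(t')\le Ce^{(t-t')/2}$ for $t\le t'$. Each event in the lemma lies between the events $\{X\ge C|\eta|\}$ and $\{X\ge-C|\eta|\}$ on an interval $[-T,T]$ with $T=\log(1/\delta)+O(1)$. Lemma~\ref{lem:pers} and Theorem~\ref{thm:known} finish the proof.
\end{proof}

\section{The volume of the gap}\label{sec:vol}

The inequalities that define $\mathcal R_n$ have degree $n$ in $g$. A polytope is now constructed on which they follow from linear inequalities, and which is large enough to determine the exponent.

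\subsection{Construction}

Fix $n\ge2$ and $\varepsilon\in(0,1/4)$, and set
\[
\delta=k^{\varepsilon-1},\qquad\eta=k^{-\varepsilon/5},\qquad\Lambda=(\log k)^2 .
\]
Consider the following subsets of $\Delta_k$:
\begin{align*}
\mathcal H&=\Bigl\{g:\Bigl|\sum_{i\in I}(g_i-\hat g_i)\Bigr|\le\Lambda\sqrt{|I|}/k\text{ for every interval $I$ of indices}\Bigr\},\\
\mathcal E_0&=\{g:F_g\ge0\text{ on }[0,\delta]\},\qquad
\mathcal E_1=\{g:F_g\ge0\text{ on }[1-\delta,1]\},\\
\mathcal B&=\bigl\{g:\sqrt k\,F_g*\hat g^{*(n-1)}(x)\ge\eta\,d(x)^{n-1/2}\text{ whenever }d(x)\ge\delta\bigr\}.
\end{align*}
Put
\[
\mathcal C=\mathcal H\cap\mathcal E_0\cap\mathcal E_1\cap\mathcal B,\qquad
\G_1^\star=\conv(\mathcal C\cup\{\hat g\}).
\]
The possible jump locations of $F_g*\hat g^{*(n-1)}$ form a finite set that does not depend on $g$. Hence $\mathcal B$ and $\G_1^\star$ are polytopes.

\subsection{Least favorability}

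\begin{lemma}\label{lem:lin}
For large $k$, all $g,h_1,\dots,h_{n-1}\in\mathcal H$ and all $x$ with $d(x)\ge\delta$,
\[
\sqrt k\,\bigl|F_g*h_1*\dots*h_{n-1}(x)-F_g*\hat g^{*(n-1)}(x)\bigr|\le\eta\,d(x)^{n-1/2}.
\]
\end{lemma}

\begin{proof}
By regularity, an interval of length $r$ contains at most $C(kr+1)$ atoms $\ell_i$, and $j$ consecutive atoms span a length of at most $Cj/k$. Let $x\le n/2$ and $m=kx\ge k^\varepsilon$. Only the atoms in $[0,x]$ contribute to the convolutions. There are at most $Cm$ of them. Every member of $\mathcal H$ gives them mass at most $Cm/k$, and $|F_g|\le C\Lambda\sqrt m/k$ on $(-\infty,x]$.

Split these atoms into at most $C\sqrt m$ blocks of at most $\sqrt m$ consecutive atoms. Let $h\in\mathcal H$ and $y\le x$. On each block, $F_g(y-\ell_i)$ oscillates by at most $C\Lambda m^{1/4}/k$, and the sum of $h_i-\hat g_i$ has absolute value at most $\Lambda m^{1/4}/k$. Freezing $F_g(y-\ell_i)$ on each block gives
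\[
|F_g*(h-\hat g)(y)|\le C\,\frac{\Lambda m^{1/4}}k\cdot\frac mk
+C\sqrt m\cdot\frac{\Lambda\sqrt m}k\cdot\frac{\Lambda m^{1/4}}k
\le\frac{C\Lambda^2m^{5/4}}{k^2}.
\]
Replace $h_1,\dots,h_{n-1}$ by $\hat g$ one at a time. In each step the other $n-2$ factors contribute mass at most $(Cm/k)^{n-2}$. The left side of the claim is therefore at most
\[
C\Lambda^2m^{n-3/4}k^{1/2-n}=C\Lambda^2m^{-1/4}x^{n-1/2}\le\eta\,x^{n-1/2}.
\]
For $x\ge n/2$, only the atoms in $[1-d(x),1]$ and the values of $F_g$ on $[1-d(x),\infty)$ enter, and the same proof applies with $m=k\,d(x)$.
\end{proof}

\begin{lemma}\label{lem:lf}
For large $k$, the pair is $N$-LF on $\G_1^\star$ for every $N\ge n$.
\end{lemma}

\begin{proof}
Let $g\in\mathcal C$ and $h_1,\dots,h_{n-1}\in\G_1^\star\subseteq\mathcal H$. We claim that
\begin{equation}\label{eq:mixed}
F_g*h_1*\dots*h_{n-1}(x)\ge0\qquad\text{for all }x .
\end{equation}
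If $d(x)\ge\delta$, this follows from $g\in\mathcal B$ and Lemma~\ref{lem:lin}. Otherwise the convolution involves only values of $F_g$ on $(-\infty,\delta]$ or only values on $[1-\delta,\infty)$, and these are nonnegative. For general $g\in\G_1^\star$, the function $F_g$ is a nonnegative multiple of $F_{g'}$ for some $g'\in\mathcal C$, so \eqref{eq:mixed} still holds. Hence every term of \eqref{eq:tele} at sample size $N\ge n$ is nonnegative.
\end{proof}

\subsection{Gaussian approximation}

\begin{lemma}\label{lem:kmt}
A uniform random point $g\in\Delta_k$ can be coupled with $B$ so that, outside an event of probability $O(k^{-2})$, one has $g\in\mathcal H$ and
\begin{align}
\bigl|\sqrt k\,F_g*\hat g^{*(n-1)}(x)-Z_n(x)\bigr|&\le\eta\,d(x)^{n-1/2}&&\text{whenever }d(x)\ge\delta,\label{eq:k1}\\
\Bigl|\frac{\sqrt k\,\Phi_g(s)}{\int_0^1e^{sy}dy}-Z_\infty(s)\Bigr|&\le\frac{C\log k}{\sqrt k}&&\text{for all }s\in\RR.\label{eq:k2}
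\end{align}
\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the partial sums of independent standard exponential variables, and take $g_i=(\Gamma_i-\Gamma_{i-1})/\Gamma_k$. Then
\begin{equation}\label{eq:gamma}
F_g(\ell_i)=\frac ik-\frac{\Gamma_i}{\Gamma_k}
=\frac1{\Gamma_k}\Bigl((i-\Gamma_i)-\frac ik(k-\Gamma_k)\Bigr).
\end{equation}
The Koml\'os--Major--Tusn\'ady theorem \cite{kmt} provides a Brownian motion with $\max_{i\le k}|i-\Gamma_i-W(i)|\le C\log k$ outside an event of probability $O(k^{-2})$. Set $B(t)=k^{-1/2}(W(kt)-tW(k))$. Gaussian tail bounds and a union bound show that, outside another such event,
\[
|\Gamma_k-k|\le C\sqrt{k\log k},\qquad
|B(t)-B(t')|\le C\sqrt{(|t-t'|+1/k)\log k}\quad\text{for all }t,t' .
\]
Hence $\max_i|\sqrt k\,F_g(\ell_i)-B(i/k)|\le Ck^{-1/2}\log k$. This gives $g\in\mathcal H$ for large $k$. It also gives
\[
|\sqrt k\,F_g(y)-b(y')|\le Ck^{-1/2}\log k\qquad\text{whenever }|y-y'|=O(1/k),
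\]
and \eqref{eq:k2} follows by integration.

Couple $\hat g$ with $\nu$ through $\ell_{\lceil kU\rceil}$ and $\lambda(U)$. The sums $S,S'$ of $n-1$ independent copies differ by $O(1/k)$. Both $F_g(x-S)$ and $b(x-S')$ vanish unless $x-S'\in[-C/k,1+C/k]$, which has probability at most $Cd(x)^{n-1}$ when $d(x)\geq\delta$. The left side of \eqref{eq:k1} is thus at most
\[
Ck^{-1/2}(\log k)\,d(x)^{n-1}\le Ck^{-\varepsilon/2}(\log k)\,d(x)^{n-1/2}\le\eta\,d(x)^{n-1/2}.\qedhere
\]
\end{proof}

\subsection{Main theorem}

Let $V_n(k)$ be the supremum of $\vol(\G_1)$ over the convex classes $\G_1\ni\hat g$ on which the pair is $n$-LF. Let $V_{\rm Ch}(k)$ be the corresponding supremum for uniform Chernoff optimality.

\begin{theorem}\label{thm:main}
For every regular sequence, as $k\to\infty$:
\begin{enumerate}
\item[\rm(i)] $V_{\rm Ch}(k)\to\kappa:=\PP(Z_\infty\ge0\text{ on }[-w,0])>0$;
\item[\rm(ii)] $V_1(k)=1/k$;
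\item[\rm(iii)] $V_n(k)=k^{-2\theta_n+o(1)}$ for each fixed $n\ge2$, and in particular $V_2(k)=k^{-1/2+o(1)}$; this order is attained by polytopes on which the pair is $N$-LF for all $N\ge n$;
\item[\rm(iv)] $\sup_nV_n(k)$, $\vol(\bigcup_n\mathcal R_n)$ and $\vol(\mathcal M)$ are all of the form $k^{-3/8+o(1)}$.
\end{enumerate}
Statements {\rm(ii)--(iv)} remain true if nonconvex classes are admitted. For convex classes they also remain true if least favorability is replaced by convex-order optimality.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:sets}(a), $V_{\rm Ch}(k)=\vol(\mathcal K)$. By \eqref{eq:logc}, applied to $Z_\infty/\sigma_\infty$, one has $\kappa>0$, and the minimum of $Z_\infty$ on $[-w,0]$ is almost surely nonzero. The convergence follows from \eqref{eq:k2} and $w_k\to w$.

(ii) The set $\mathcal R_1$ is convex. It consists of the vectors $g$ for which all partial sums of $1/k-g_i$ are nonnegative. For almost every $g$, the $k$ partial sums are distinct and the last is zero. Exactly one cyclic shift of $g$ then belongs to $\mathcal R_1$, namely the one that starts just after the minimal partial sum. Cyclic shifts preserve volume.

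(iii) \emph{Upper bound.} Work outside the exceptional event of Lemma~\ref{lem:kmt}, and let $g\in\mathcal R_n\cup\mathcal T_n$. By \eqref{eq:tele} and Lemma~\ref{lem:lin},
\[
\sqrt k\,F_g*\hat g^{*(n-1)}(x)\ge-\eta\,d(x)^{n-1/2}\qquad\text{whenever }d(x)\ge\delta .
\]
By \eqref{eq:k1}, $Z_n(x)\ge-2\eta\,d(x)^{n-1/2}$ for the same $x$. Lemma~\ref{lem:two} yields
\begin{equation}\label{eq:upper}
\vol(\mathcal R_n\cup\mathcal T_n)\le k^{-2\theta_n(1-\varepsilon)+o(1)}+O(k^{-2}).
\end{equation}

\emph{Lower bound.} The ratios $\beta_j=\Gamma_j/\Gamma_{j+1}$, $1\le j<k$, are independent, and $F_g(\ell_i)=i/k-\beta_i\cdots\beta_{k-1}$ by \eqref{eq:gamma}. The events $\mathcal E_0$, $\mathcal E_1$ and $\mathcal B$ are decreasing in these ratios. Decreasing events of independent variables are positively correlated \cite{harris}, so
\[
\vol(\mathcal C)\ge\vol(\mathcal E_0)\vol(\mathcal E_1)\vol(\mathcal B)-O(k^{-2}).
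\]
The event $\mathcal E_0$ requires the first $m\asymp k^\varepsilon$ partial sums of the exchangeable variables $1/k-g_i$ to be nonnegative. The $m$th sum is nonnegative with probability $1/2+o(1)$, by the central limit theorem. In that case some cyclic shift of the first $m$ terms has only nonnegative partial sums. Thus $\vol(\mathcal E_0)\ge ck^{-\varepsilon}$. The same argument, applied to $g_i-1/k$ in reverse order, gives $\vol(\mathcal E_1)\ge ck^{-\varepsilon}$.

By \eqref{eq:k1} and Lemma~\ref{lem:two} at level $2\eta$, one has $\vol(\mathcal B)\ge\delta^{2\theta_n+o(1)}-O(k^{-2})$. Since $2\theta_n+2\varepsilon<2$, it follows that
\begin{equation}\label{eq:lower}
\vol(\G_1^\star)\ge\vol(\mathcal C)\ge k^{-2\theta_n-2\varepsilon+o(1)}.
\end{equation}
Lemma~\ref{lem:lf}, \eqref{eq:upper} and \eqref{eq:lower} prove (iii) on letting $\varepsilon\to0$ slowly.

(iv) Let $g\in\mathcal M$. Outside the exceptional event, \eqref{eq:k2} gives
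\[
Z_\infty(s)\ge-Ck^{-1/2}\log k\ge-\eta\,(1+|s|)^{-1/2}\qquad\text{for }|s|\le1/\delta .
\]
By Lemma~\ref{lem:two}, $\vol(\mathcal M)\le k^{-3(1-\varepsilon)/8+o(1)}$ for every small $\varepsilon$. On the other hand, for each fixed $n$,
\[
k^{-2\theta_n+o(1)}=V_n(k)\le\sup_NV_N(k)\le\vol\Bigl(\bigcup_N\mathcal R_N\Bigr)\le\vol(\mathcal M),
\]
and $2\theta_n\to3/8$ by Theorem~\ref{thm:known}.

The upper bounds were proved for the whole sets $\mathcal R_n\cup\mathcal T_n$ and $\mathcal M$, and the lower bounds for convex classes on which the pair is least favorable. The last two assertions therefore follow from Lemma~\ref{lem:sets}.
\end{proof}

The example of \cite{gul} is a segment with one endpoint at $\hat g$. The theorem describes a typical segment of this kind.

\begin{corollary}\label{cor:segment}
For a regular sequence, draw $g$ uniformly from $\Delta_k$, let $\G_1=\conv\{\hat g,g\}$, and condition on $(g_0,\hat g)$ being uniformly Chernoff optimal. The probability that a least favorable pair exists at sample size $n$ is $k^{-2\theta_n+o(1)}$. The probability that one exists at some sample size is $k^{-3/8+o(1)}$.
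\end{corollary}

\begin{proof}
A least favorable member at sample size $n$ maximizes $D_{1/2}(g_0,\cdot)^n$, by the argument of Lemma~\ref{lem:sets}(b). Strict concavity of $D_{1/2}(g_0,\cdot)$ forces it to equal $\hat g$. For $n=1$ the event in question is $\{g\in\mathcal R_1\}$. For $n\ge2$ it lies between $\{g\in\G_1^\star\}$ and $\{g\in\mathcal R_n\}$. All these events are contained in the conditioning event $\{g\in\mathcal K\}$, whose probability tends to $\kappa>0$. Theorem~\ref{thm:main}, \eqref{eq:upper} and \eqref{eq:lower} give both claims.
\end{proof}

\section{Minimality of the alphabet}

\subsection{Three points admit no delay}

\begin{theorem}\label{thm:three}
If $k\le3$, then $\mathcal R_n=\mathcal R_1=\mathcal M$ for every $n$.
\end{theorem}

\begin{proof}
The function $F_g$ has at most two steps on $[\ell_1,\ell_k)$. If either is negative, then $\Phi_g(s)<0$ as $s\to-\infty$ or as $s\to\infty$. Hence $\mathcal M\subseteq\mathcal R_1\subseteq\mathcal R_n\subseteq\mathcal M$.
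\end{proof}

In the example of \cite{gul}, the two steps are approximately $0.00255$ and $-0.01263$. That pair therefore fails to be least favorable at each individual sample size.

\subsection{Four points admit arbitrarily long delays}

\begin{theorem}\label{thm:four}
Let $g_0=(8,4,2,1)/15$ and $\hat g=(1,1,1,1)/4$.
\begin{enumerate}
\item[\rm(i)] On the segment from $\hat g$ to $g=(8,13,7,12)/40$, the pair is $n$-LF if and only if $n\ge2$.
\item[\rm(ii)] For every $N$ there is a segment on which the pair is $n$-LF for all large $n$, but for no $n\le N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The $\ell_i$ have constant spacing $\log2$.

(i) The steps of $F_g$ are $(2,-1,2)/40$, so $g\notin\mathcal R_1$. The steps of $F_g*\hat g$ and $F_g*g$ are positive multiples of $(2,1,3,3,1,2)$ and $(16,18,17,43,2,24)$. Hence $F_h*h'\ge0$ for all $h,h'$ on the segment, and \eqref{eq:tele} gives the claim.

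(ii) Let $g^c=(3,5+c,3-c,5)/16$ for $0<c\le2$. Its steps are $(1,-c,1)/16$, so $\Phi_{g^c}(s)$ is a positive multiple of $1-c2^s+4^s$. For $c<2$, Theorem~\ref{thm:poly} shows that the pair is $n$-LF on $\conv\{\hat g,g^c\}$ for all large $n$. For $c=2$ the transform vanishes at $s=0$, so by Lemma~\ref{lem:sets}(c) this vector lies in no $\mathcal R_n$. The set $\mathcal R_1\cup\dots\cup\mathcal R_N$ is closed, and hence does not contain $g^c$ when $c$ is close to $2$.
\end{proof}

\section{Discussion}

\subsection{Implications for robust test design}

Both customary checks misjudge typical classes on a fine alphabet, in opposite directions. Uniform Chernoff optimality accepts a positive share of the simplex, and on almost all of that share no sample size yields a least favorable pair. The single-sample inequalities accept only a fraction $k^{-1/2+o(1)}$ of what is admissible with two observations.

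The guarantee on the larger classes does not require identically distributed data. By \eqref{eq:mixed}, the nominal tests remain minimax when $N\ge n$ independent observations each come from a different member of $\G_1^\star$.

\subsection{The effect of further observations}

The exponents can be bounded explicitly. For $n\geq 2$ and $\tau\ge0$, the correlation of $Y_n$ is
\[
(2n-1)e^{-\tau/2}\int_0^1\bigl[(1-y)(1-ye^{-\tau})\bigr]^{n-1}dy
=\int_0^1\Bigl(1+v^{-2/(2n-1)}\sinh^2\frac\tau2\Bigr)^{-1/2}dv,
\]
by the substitution $v=[(1-y)(1-ye^{-\tau})]^{n-1/2}$. Put $c_n^2=(2n-1)/(2n-3)$. Jensen's inequality and $c_n\sinh z\le\sinh(c_nz)$ for $z\geq0$ bound this correlation below by $\sech(c_n\tau/2)$. Slepian's inequality and Theorem~\ref{thm:known} then give
\[
\frac38\le2\theta_n\le\frac38\sqrt{\frac{2n-1}{2n-3}} .
\]
In particular $2\theta_3<0.485$, so a third observation gains another power of $k$. With $n$ observations the exponent is within $O(1/n)$ of its limit.

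\subsection{Scope and open problems}

The volume theorem concerns a simple null and a bounded log-likelihood ratio whose density is positive at both ends of its range. The exponents are produced at these ends, and no claim is made for other tail behavior. The errors in Theorem~\ref{thm:main}(iii) are not uniform in $n$. The theorem therefore leaves open how the first least favorable sample size grows with $k$ for a typical member of $\mathcal M$.

\section{Conclusion}

On fine regular quantizations, the separation between Chernoff optimality and least favorability is the typical case. Additional observations remove part of it: the admissible share of the simplex rises from $1/k$ to $k^{-1/2+o(1)}$ with the second observation, and to $k^{-3/8+o(1)}$ when the sample size is unrestricted. The remaining gap to the constant share of the Chernoff class comes from the orders outside $(0,1)$, and no number of observations closes it.

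\end{document}
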